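# Combinatorial Reconditioning and the Coarea Formula: A Trichotomy for Discrete Total Variations

Claude

*Autonomous unpublished manuscript*

## Abstract

For graph total variation, forests chosen from the active set give proximal gradient a fast local rate at low cost. We determine which regularizers admit such preconditioning. We consider denoising with $n$ weighted copies of a fixed convex, positively homogeneous, translation-invariant function, placed on an arbitrary hypergraph with scalar or vector unknowns. A metric is measured by its *width* $\tau$, which is small for diagonal, forest, bounded-treewidth and diagonal-plus-low-rank metrics. At strictly complementary solutions, and for $\tau$ up to a constant fraction of $n$, the best local condition number has three worst-case regimes. It is $O(n^2)$ if the regularizer satisfies the coarea formula in some basis of channels; forest reconditioning then gives a local rate independent of size and weights. It is $2^{\Omega(n/(\tau+1))}$ for every other polyhedral regularizer, with a matching upper bound for rational ones. It is unbounded for every non-polyhedral regularizer. In the last two regimes, high-accuracy denoising is also as hard as linear programming. The lower bounds concern general hypergraphs, not pixel grids.

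## 1 Introduction

A preconditioner for a proximal algorithm must improve the rate while keeping the proximal step cheap. Ye, Möllenhoff, Wu and Cremers [1] achieved both for graph total variation. Once the active set is identified, a decomposition of the inactive edges into nested forests gives a linear rate controlled by the number of forests. They describe the general non-smooth case as largely open, and point to a trade-off between the number of iterations and their cost. This raises two questions.

**(i)** Which regularizers can be reconditioned from the active set?

**(ii)** For the others, how much can a more expensive metric gain?

We answer both for discrete total variations. A *stencil* is a convex, positively $1$-homogeneous function $\psi:(\mathbb R^d)^r\to\mathbb R$ that is unchanged when the same vector is added to all $r$ arguments. Let $\mathcal E$ be a list of $n$ *terms*, each an $r$-tuple of distinct vertices, covering a vertex set $\mathcal V$. Given weights $\omega_e>0$, we study
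$$
\min_{u\in(\mathbb R^d)^{\mathcal V}}\ \tfrac12\|u-f\|^2+\sum_{e\in\mathcal E}\omega_e\,\psi(u_e). \tag{1}
$$
Graph total variation is the case $d=1$, $\psi(v)=|v_1-v_2|$. Unless stated otherwise, the constants $c,C>0$ and those in asymptotic notation depend only on $\psi$.

We call $\psi$ a *coarea stencil* if there is a basis of unit vectors $b_1,\dots,b_d$, the *channels*, such that
$$
\psi(v)=\sum_{j=1}^d\int_{\mathbb R}F_j\big(\{i:\langle b_j,v_i\rangle>s\}\big)\,ds, \tag{2}
$$
with set functions satisfying $F_j(\emptyset)=F_j(\{1,\dots,r\})=0$. Convexity makes the $F_j$ submodular [2].

**Dual proximal gradient (PG).** Put $\mathcal C=\partial\psi(0)$ and $(Ku)_e=\omega_eu_e$. The dual of (1) minimizes $J(p)=\frac12\|f-K^\top p\|^2$ over $\mathcal C^{\mathcal E}$. A *metric* is a positive definite form $T$ on $\operatorname{span}(\mathcal C-\mathcal C)^{\mathcal E}$. The iteration is
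$$
p^{k+1}=\arg\min_{p\in\mathcal C^{\mathcal E}}\ \langle\nabla J(p^k),p\rangle+\tfrac t2\|p-p^k\|_T^2, \tag{3}
$$
where $t\|h\|_T^2\ge\|K^\top h\|^2$ for all $h$.

**Width.** A metric has *width at most $\tau$* if, for every $X\subseteq\mathcal E$ with $|X|\ge2$, some $S\subseteq\mathcal E$ satisfies
$$
\tfrac13|X|\le|X\cap S|\le\tfrac23|X|,\qquad \operatorname{rank}T_{S,\mathcal E\setminus S}\le\tau .
$$
Metrics that do not couple different terms have width $0$. A correction of rank $k$ adds at most $k$.

A partition of the terms into blocks gives the form $\sum_l\|K_l^\top h_l\|^2$. We call it a *forest metric* if the vertex–term incidence graph of each block is a forest. More generally, if these graphs have treewidth at most $w$, the width is at most $dr(w+1)$. Indeed, their disjoint union has a separator of $w+1$ nodes that is balanced for $X$, and the two sides then share at most $r(w+1)$ vertices.

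**Results.** Section 2 defines the local condition number $\varphi(T)$ at a strictly complementary dual solution. It extends the one in [1]. Let
$$
\Phi(n,\tau)=\sup\ \inf_{\operatorname{width}(T)\le\tau}\varphi(T),
$$
where the supremum is over instances with at most $n$ terms and their strictly complementary solutions. The metric may depend on the solution, and in particular on the optimal active set. For $\tau+1\le cn$ we prove the following.

| Stencil | $\Phi(n,\tau)$ | Theorem |
|---|---|---|
| Coarea | $O(n^2)$ | 4 |
| Other polyhedral | $2^{\Omega(n/(\tau+1))}$; equal to $2^{\Theta(n/(\tau+1))}$ if $\mathcal C$ is rational | 6, 7 |
| Non-polyhedral | $\infty$ | 6 |

For coarea stencils, forest steps on an auxiliary graph remove the dependence of the local rate on $n$ altogether (Theorem 4). For every other stencil, a polynomial local condition number requires width $\Omega(n/\log n)$. Recomputing a forest metric at every iteration does not avoid exponential behavior (Corollary 8). Finally, bounded linear programs reduce to (1) with nearly linear size (Theorem 9).

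### 1.1 Related work on preconditioning

Metrics with cheap proximal steps include diagonal [3], diagonal-plus-low-rank [4] and forest metrics [5, 1]. The last rely on direct solvers for trees [6]. The local theory behind [1] comes from partial smoothness [7]. Our notion of width is modeled on rank-width [8].

The favorable side of the classification builds on known ideas. The link between the coarea formula and parametric cuts is described in [9]. Polynomial condition numbers for decomposable submodular problems were proved in [10, 11, 12]. Axiotis et al. [13] reduce such problems to maximum flow through graphs of exchange capacities. With [14], this gives almost-linear time for scalar coarea stencils with polynomially bounded integer data. Section 3 combines these graphs with the forests of [1].

On the other side, hardness is known for particular problems. Linear programming reduces to two-commodity flow [15, 16] and to the Potts relaxation [17]. Kyng and Zhang [18] show that the linear systems arising in interior-point methods for isotropic total variation are as hard as general ones. Encoding coefficients by repeated doubling is standard in such reductions. Our contributions are that *every* failure of (2) supports this arithmetic, and the unconditional trade-off between width and rate.

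## 2 Local convergence analysis

The normal cone of $\mathcal C$ at $p$ is $N(p)=\{v:\psi(v)=\langle p,v\rangle\}$. It contains $H_0=(\mathcal C-\mathcal C)^\perp$, and hence all constant tuples. Call $p\in\mathcal C$ *tame* if $N(p)$ is polyhedral and, for some $c_p>0$,
$$
\operatorname{dist}(v,N(p))^2\le c_p\|v\|\,\big(\psi(v)-\langle p,v\rangle\big)\qquad\text{for all }v. \tag{4}
$$

**Lemma 1.** *Relative interior points of $\mathcal C$ are tame, with normal cone $H_0$. If $\mathcal C$ is a polytope, all its points are tame. Otherwise, infinitely many distinct cones $H_0+\mathbb R_+\nu$ are normal cones at tame points.*

*Proof.* At a relative interior point, $\psi(v)-\langle p,v\rangle$ is at least a positive multiple of $\operatorname{dist}(v,H_0)$. For a polytope, Hoffman's bound [19] gives the same inequality with $N(p)$ in place of $H_0$. Both imply (4), since $\operatorname{dist}(v,N(p))\le\|v\|$.

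Let $p$ be a relative boundary point nearest to a relative interior point $p-\rho\nu$, where $\|\nu\|=1$. Such points $p$ are dense in the relative boundary. Write $\bar v$ for the projection of $v$ onto $H_0^\perp$. The inscribed ball of radius $\rho$ gives
$$
\psi(v)-\langle p,v\rangle\ge\rho\big(\|\bar v\|-\langle\nu,\bar v\rangle\big)=\frac{\rho\,\big\|\bar v-\|\bar v\|\nu\big\|^2}{2\|\bar v\|}\qquad(\bar v\ne0).
$$
Since $N(p)\ne H_0$, we get $N(p)=H_0+\mathbb R_+\nu$ and (4). If only finitely many $\nu$ occur, finitely many supporting hyperplanes cover the relative boundary, so $\mathcal C$ is a polytope. ∎

Let $P^*$ be the set of dual solutions, $p^*\in P^*$, $J^*=J(p^*)$ and $u^*=f-K^\top p^*$. The solution $p^*$ is *strictly complementary* if $u_e^*\in\operatorname{ri}N(p_e^*)$ for all $e$. For graphs this is assumption (A1) of [1]. Set
$$
H_e=\operatorname{span}N(p_e^*),\qquad \mathcal U=\bigoplus_eH_e^\perp,\qquad A=K^\top|_{\mathcal U}.
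$$
For graphs, $\mathcal U$ is the space of the inactive edges. Define $\varphi(T)=L(T)/\mu(T)$, where
$$
L(T)=\max_{0\ne h\in\mathcal U}\frac{\|Ah\|^2}{\|h\|_T^2},\qquad
\mu(T)=\liminf_{\substack{p\to p^*\\ p\in\mathcal C^{\mathcal E}\setminus P^*}}\frac{2(J(p)-J^*)}{\operatorname{dist}_T(p,P^*)^2}.
$$
If $A=0$, put $\varphi=1$. Let $T_{\mathcal U}$ be the restriction of $T$ to $\mathcal U$, and let $\Pi=AT_{\mathcal U}^{-1}A^\top$. Then $L(T)=\lambda_{\max}(\Pi)$. For graphs, $\Pi$ is the matrix $\Pi_{\mathcal I}$ of [1].

**Lemma 2.** *Let $p^*$ be strictly complementary and $A\neq0$.*

*(i) If $\psi$ is polyhedral, then $\mu(T)=\lambda_{\min>0}(\Pi)$.*

*(ii) Suppose all $p_e^*$ are tame. Replace $f$ by $K^\top p^*+\rho u^*$, which preserves $p^*$, strict complementarity and $A$. For sufficiently small $\rho>0$, we have $\mu(T)\le2\lambda_{\min>0}(\Pi)$ simultaneously for all $T$.*

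*Proof.* Constants in this proof may depend on the instance. Write $\lambda=\lambda_{\min>0}(\Pi)$. It is the minimum of $\|Ah\|^2/\operatorname{dist}_T(h,\ker A)^2$ over $h\in\mathcal U\setminus\ker A$. We have
$$
J(p)-J^*=\tfrac12\|K^\top(p-p^*)\|^2+\sum_e\omega_e\langle u_e^*,p_e^*-p_e\rangle. \tag{5}
$$
Decompose $p-p^*=h+z$ with $h\in\mathcal U$ and $z_e\in H_e$. Perturbing $u_e^*$ within $N(p_e^*)$ in the direction $z_e$ shows that the sum in (5) is at least $c\|z\|$. In particular, $P^*\subseteq p^*+\ker A$.

If $\mathcal C$ is a polytope, these two sets agree near $p^*$. With $\delta=J(p)-J^*$, it follows that
$$
\operatorname{dist}_T(p,P^*)\le\lambda^{-1/2}\|Ah\|+\|z\|_T\le(2\delta/\lambda)^{1/2}+O(\delta).
$$
Thus $\mu\ge\lambda$. The feasible points $p^*+sh$, with $h$ attaining $\lambda$ and $s\to0$, give equality.

For (ii), let $h$ attain $\lambda$ and be Euclidean-orthogonal to $\ker A$. Then $\|h\|\le\|Ah\|/\sigma$, where $\sigma=\sigma_{\min>0}(A)$ does not depend on $T$. By (4),
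$$
\operatorname{dist}(p_e^*+sh_e,\mathcal C)=\max_{\|v\|\le1}\big(\langle p_e^*+sh_e,v\rangle-\psi(v)\big)\le \tfrac14c_{p_e^*}s^2\|h_e\|^2 .
$$
Project $p^*+sh$ onto $\mathcal C^{\mathcal E}$, insert the result in (5), and let $s\to0$. Since $u_e^*\perp h_e$,
$$
\mu(T)\le\frac{\|Ah\|^2+C\rho\|h\|^2}{\operatorname{dist}_T(h,\ker A)^2}\le(1+C\rho/\sigma^2)\lambda ,
$$
with $C$ independent of $T$. ∎

A large condition number forces slow convergence, whether or not $\psi$ is polyhedral.

**Lemma 3.** *Let $\mu'>\mu(T)$. There are feasible points $p^0$ arbitrarily close to $p^*$ with the following property. Any feasible sequence satisfying*
$$
J(p^k)-J(p^{k+1})\ge\tfrac t2\|p^{k+1}-p^k\|_T^2
$$
*needs at least $t/(4\mu')$ steps to halve its $T$-distance to $P^*$. This applies to (3), where $t\ge L(T)$.*

*Proof.* Choose $p^0\notin P^*$ with $2(J(p^0)-J^*)\le\mu'\operatorname{dist}_T(p^0,P^*)^2$. Summation and the Cauchy–Schwarz inequality give $\|p^k-p^0\|_T^2\le(k\mu'/t)\operatorname{dist}_T(p^0,P^*)^2$. ∎

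## 3 Combinatorial preconditioner for coarea stencils

Assume (2). An *exchange* in channel $j$ is a tuple with $b_j$ in one position, $-b_j$ in another, and zeros elsewhere. The function $\psi$ is linear wherever the order of the arguments is fixed in every channel. Hence every edge of the polytope $\mathcal C$ is parallel to an exchange.

At a feasible point $p$, the *slack* of an exchange $g$ in term $e$ is
$$
s=\max\{\alpha\ge0:p_e\pm\alpha g\in\mathcal C\}.
$$
In each channel, the exchanges of positive slack form a multigraph on $\mathcal V$. Choose a spanning forest of it, and allow each of its exchanges a coefficient in $[-s/(dr^2),\,s/(dr^2)]$. By convexity, all resulting updates of $p$ are feasible.

Such an update changes $K^\top p$ by $\sum_jy_j\otimes b_j$, where $y_j\in\mathbb R^{\mathcal V}$ is the divergence of a bounded flow on the $j$th forest. A *forest step* is a projected gradient step for $J$ in the variables $y_j$. It consists of $d$ independent total variation problems on forests, which are solved by [6]. Let $\kappa_b$ be the condition number of the Gram matrix of $b_1,\dots,b_d$.

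**Theorem 4.** *Let $\psi$ be a coarea stencil and $p^*$ a strictly complementary solution.*

*(i) Some metric of width $0$ has $\varphi=O(n^2)$.*

*(ii) Start sufficiently close to $p^*$, take one step of (3) with $T=I$, and build the forests. Forest steps then converge to a solution with linear rate $(\kappa_b-1)/(\kappa_b+1)$. If $d=1$, or the channels are orthogonal, the first forest step is exact.*

*Proof.* At any point in the relative interior of the minimal face containing $p^*$, an exchange in term $e$ has positive slack exactly when it lies in $H_e^\perp$. These exchanges span $H_e^\perp$. Thus unrestricted flows on the forests generate $\operatorname{ran}A$.

(i) Take $\|h\|_T^2=\sum_e\omega_e^2\sum_{i\in e}\deg(i)\|h_{e,i}\|^2$. By the Cauchy–Schwarz inequality, $L(T)\le1$. Route an element $\sum_jy_j\otimes b_j$ of $\operatorname{ran}A$ along the forests. In channel $j$, the absolute flows at any vertex sum to at most $\|y_j\|_1$. The resulting $h\in\mathcal U$ satisfies
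$$
\|h\|_T^2\le rn\Big(\sum_j\|y_j\|_1\Big)^2=O(n^2)\|Ah\|^2 .
$$
Apply Lemma 2(i).

(ii) By continuity, the first iterate $p^1$ is close to $p^*$. Its optimality condition is
$$
\omega_e(f-K^\top p^0)_e-t(p_e^1-p_e^0)\in N(p_e^1).
$$
The left side is close to $\omega_eu_e^*$, so it exposes a subset of the face exposed by $u_e^*$. By strict complementarity, $p_e^1$ lies in the relative interior of that face. The positive slacks are bounded below near $p^*$.

The vector $K^\top(p^*-p^1)$ is produced by forest coefficients of size $O(\|p^1-p^*\|)$, with an instance-dependent constant. These are admissible when $p^0$ is close enough, so the restricted problem has value $J^*$. Its Hessian in $y$ is the Gram matrix tensored with the identity. Projected gradient with the optimal constant step size has the stated rate. ∎

## 4 Stencils without the coarea formula

A *gadget* is a hypergraph with a tame point $p_e$ on each term and some vertices designated as *ports*. An assignment $u$ of vectors to its vertices is

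- a *solution* if $u_e\in N(p_e)$ for all $e$;
- an *interior solution* if $u_e\in\operatorname{ri}N(p_e)$ for all $e$;
- a *linear solution* if $u_e\in\operatorname{span}N(p_e)$ for all $e$.

All three notions are invariant under translation and positive scaling. A gadget is *centered* if it has an interior solution that vanishes at its ports. Gluing gadgets at ports preserves this property. We write $u_1,u_2,\dots$ for the port values.

**Proposition 5.** *If $\psi$ is not a coarea stencil, there are $\xi\in\mathbb R^d$, a linear form $\ell$ with $\ell(\xi)=1$, and the following gadgets.*

*(a) An **adder**. It is centered and has four ports, no two in a common term. Its linear solutions satisfy $\ell(u_1-u_2)=\ell(u_3-u_4)$. Whenever $x_1-x_2=x_3-x_4$, it has a linear solution with ports $x_i\xi$. The assignment equal to $\xi$ at port 1 and zero elsewhere violates the linear condition at only one term, called marked.*

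*(b) A **comparator**. It has two ports, its solutions satisfy $\ell(u_1-u_2)\ge0$, and one solution has ports $(\xi,0)$.*

*(c) **Amplifiers**. Each is centered, has two ports, and has a linear solution with ports $(\xi,0)$. For two vertices $o,o'$, a unit linear form $m$ and a gain $\gamma$, all its linear solutions satisfy*
$$
m(u_o-u_{o'})=\gamma\,\ell(u_1-u_2).
$$
*For every $N\ge1$ there is an amplifier of bounded degree with $O(N)$ terms and $|\gamma|\ge c2^N$. If $\psi$ is not polyhedral, there are amplifiers with $O(1)$ terms and arbitrarily large $|\gamma|$.*

The first kind of amplifier comes from (a). Take vertices $z_0,\dots,z_{N+1}$ and adders on $(z_{j+1},z_{j-1},z_{j-1},z_j)$ for $1\le j\le N$. They impose
$$
\ell(z_{j+1}-z_j)=-2\,\ell(z_j-z_{j-1}).
$$
Use $z_1,z_0$ as ports and $z_{N+1},z_N$ as $o,o'$. The rest of this section proves the remaining claims.

### 4.1 Two constructions of an adder

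Let $B$ be a set of positions containing $1$. The *pair gadget* for $(p',p)$ consists of two terms carrying these points. They share their vertices in the positions $B\setminus\{1\}$ and no others. Their vertices in position 1 are the ports. We relabel positions when convenient.

**Construction I.** Suppose $\{1,2,3\}\subseteq B$, and we are given

- tame points $p,p'$;
- a form $a(v)=\sum_{i\in B}\langle a_i,v_i\rangle$ that vanishes on $N(p)$ and is nonnegative on $N(p')$;
- a tuple $w\in N(p')$ with $a(w)=1$;
- tuples $v^1,v^2,v^3\in N(p)$ such that $v^i$ agrees with $w$ on $B\setminus\{i\}$.

Set $\xi=w_1-v_1^1$ and $\ell=\langle a_1,\cdot\rangle$. Then $\ell(\xi)=a(w-v^1)=1$. The pair gadget for $(p',p)$ is a comparator: subtracting the values of $a$ on its terms gives the inequality, and a translate of $(w,v^1)$ is the required solution.

For the adder, take four terms carrying $p$, with the ports in position 1. In position 2, terms 1 and 3 share a vertex, as do terms 2 and 4. In each position of $B\setminus\{1,2\}$, terms 1 and 2 share a vertex, as do terms 3 and 4. All other vertices are private.

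Summing $a$ over the terms with signs $+,-,-,+$ gives the port equation. Assigning the same element of $\operatorname{ri}N(p)$ to all terms, and translating, shows that the gadget is centered. If $x_1-x_2=x_3-x_4$, write
$$
(x_1,x_2,x_3,x_4)=(\alpha+\beta,\ \alpha'+\beta,\ \alpha+\beta',\ \alpha'+\beta').
$$
Assign $\alpha(v^2-v^1)+\beta(v^3-v^1)$ to term 1, and the corresponding combinations to the other terms. On $B$, the tuple $v^i-v^1$ is supported in positions $1$ and $i$, with first entry $\xi$. The assignments therefore agree at shared vertices and have ports $x_i\xi$. Finally, port 1 lies in only one term.

**Construction II.** A *link* for a subspace $P\subseteq\mathbb R^d$ is a centered two-port gadget whose linear solutions have exactly $P$ as their set of port differences. Links in series realize sums of subspaces. Links in parallel realize intersections.

Suppose $\xi_1,\xi_2$ are independent modulo a subspace $W$, and we have links for
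$$
P_1=W+\mathbb R\xi_1,\qquad P_2=W+\mathbb R\xi_2,\qquad P_3=W+\mathbb R(\xi_1+\xi_2). \tag{6}
$$
Let $\ell_1,\ell_2$ vanish on $W$ and be dual to $\xi_1,\xi_2$. Set $\xi=\xi_1$ and $\ell=\ell_1$.

We use the classical parallelogram construction. Join each port $u_i$ to a new vertex $z_i$ by a $P_2$-link. Put $P_3$-links on $z_1z_2$ and $z_3z_4$, and $P_1$-links on $z_1z_3$ and $z_2z_4$. Every linear solution satisfies
$$
\ell_1(u_1-u_2)=\ell_1(z_1-z_2)=\ell_2(z_1-z_2)=\ell_2(z_3-z_4)=\ell_1(u_3-u_4).
$$
Conversely, for ports $x_i\xi$ with $x_1-x_2=x_3-x_4=\delta$, take $z_i=u_i+\delta\xi_2$ for $i=1,3$ and $z_i=u_i$ for $i=2,4$. This gives (a), except for the marked term. We check that property, and supply the comparator, whenever we use this construction.

### 4.2 Polyhedral stencils

Consider an edge of $\mathcal C$ with direction $a$. Let $p$ lie in its relative interior, let $p'$ be its endpoint in direction $a$, and let $q\in\operatorname{ri}N(p)$. Then $\operatorname{span}N(p)=a^\perp$, and $\langle a,\cdot\rangle\ge0$ on $N(p')$. Since $q$ exposes exactly this edge, for fixed $z$ and large $\theta$ we have
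$$
\theta q+z\in N(p')\ \text{ if }\langle a,z\rangle\ge0,\qquad
\theta q+z\in N(p)\ \text{ if }\langle a,z\rangle=0. \tag{7}
$$
Translation invariance gives $\sum_ia_i=0$.

*Case 1: some edge direction has three nonzero blocks*, say $a_1,a_2,a_3$. Choose $z^i$ supported in position $i$ with $\langle a,z^i\rangle=1$. By (7), Construction I applies with $B=\{1,\dots,r\}$, $w=\theta q+z^1$ and $v^i=w-z^i$.

In the remaining cases, every edge direction has exactly two nonzero blocks, $b$ and $-b$.

*Case 2: the distinct lines $\mathbb Rb$ are linearly dependent.* Put the block $b$ in position 1 and let $B$ contain all positions. The pair gadget for $(p,p)$ is then a link for $b^\perp$. Rescale a minimal dependence to read
$$
b_0=b_1-b_2+b_3+\dots+b_s,\qquad s\ge2 .
$$
Let $W=\{b_1,\dots,b_s\}^\perp$, and choose $\xi_1,\xi_2$ with $\langle b_i,\xi_j\rangle=\delta_{ij}$ for $1\le i\le s$. The spaces (6) are the intersections of $\{b_3,\dots,b_s\}^\perp$ with $b_2^\perp$, $b_1^\perp$ and $b_0^\perp$, respectively. So Construction II applies.

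Placing $\xi_1$ at port 1 violates only one term, which lies in the link for $b_1^\perp$. By (7), the pair gadget for $(p',p)$ on the edge belonging to $b_1$ is a comparator.

*Case 3: these lines are independent.* Extend them to a basis of unit vectors $b_1,\dots,b_d$ and use the coordinates $x_{ij}=\langle b_j,v_i\rangle$. The function $\psi$ is differentiable outside the normal cones of edges, and these lie in hyperplanes $x_{ij}=x_{i'j}$. Hence $\psi$ is linear wherever the order is fixed in each channel.

Across a wall between two such regions, the gradient jumps only in the normal direction. The gradient in channel $j$ therefore depends only on the order in channel $j$. Thus $\psi$ is a sum of $d$ translation-invariant functions, one per channel, each linear on every order cone. Decomposing each channel into its level sets gives (2). So this case is excluded by hypothesis.

### 4.3 Non-polyhedral stencils

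For the cones of Lemma 1, let $Q_B(\nu)$ be the projection of $H_0+\mathbb R_+\nu$ onto the positions in $B$. Choose a minimal $B$ for which infinitely many different projections occur. By translation invariance, $|B|\ge2$.

By minimality, there is an infinite family $\mathcal N$ of normals whose cones $Q_B(\nu)$ are distinct, while $Q_{B\setminus\{i\}}(\nu)$ is independent of $\nu\in\mathcal N$ for each $i\in B$. Assume $1\in B$ and put
$$
W_0=\{\zeta\in\mathbb R^d:(\zeta,0,\dots,0)\in H_0|_B\}.
$$
There are two possibilities. Congruences below are modulo $H_0|_B$.

**(A)** The common cone $Q_{B\setminus\{1\}}$ equals $H_0|_{B\setminus\{1\}}$. Then $\nu|_B\equiv(\zeta_\nu,0,\dots,0)$ for some $\zeta_\nu$. Form the pair gadget with cones $H_0+\mathbb R_+\nu$ and $H_0$.

**(B)** It is larger, which forces $|B|\ge3$. Fix $\nu^0\in\mathcal N$. After positively rescaling each $\nu$, we have $\nu|_B\equiv\nu^0|_B+(\zeta_\nu,0,\dots,0)$. Form the pair gadget with cones $H_0+\mathbb R_+\nu$ and $H_0+\mathbb R_+\nu^0$. The shared vertices force the coefficients of $\nu$ and $\nu^0$ to be equal.

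In both cases the port differences are exactly the vectors in $t\zeta_\nu+W_0$. Here $t\ge0$ for solutions, $t>0$ for interior solutions, and $t\in\mathbb R$ for linear solutions. Two copies glued at their second ports form a link for $W_0+\mathbb R\zeta_\nu$.

*Case 1: the $\zeta_\nu$ determine infinitely many lines modulo $W_0$.* Choose among them a basis of their span modulo $W_0$. A line is determined by its projections onto pairs of coordinates, so some pair retains infinitely many lines. Let $W$ be the sum of $W_0$ and the other basis lines. Series composition gives links for infinitely many lines in a single plane modulo $W$.

These lines have an accumulation line. Choose three of them different from it, and write them as in (6), with $\xi_1$ equal to some $\zeta_\nu$. Construction II gives an adder whose first port lies in only one term. The pair gadget of this $\nu$ is a comparator.

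For an amplifier, choose two distinct lines of the family near the accumulation line, with unit generators $\zeta,\zeta'$ orthogonal to $W$. Join the ports by a $P_1$-link. In parallel, join them by the links of these two lines in series, with middle vertex $o'$. Write $\xi_1\equiv\gamma\zeta+\gamma'\zeta'$ modulo $W$. Every linear solution satisfies
$$
\langle\zeta,u_1-u_{o'}\rangle=\gamma\,\ell(u_1-u_2),
$$
and the ports $(\xi,0)$ are attained. As both lines approach the accumulation line, $|\gamma|\to\infty$.

*Case 2: there are only finitely many such lines.* Since the cones $Q_B(\nu)$ are distinct, we are in (B), and the $\zeta_\nu$ are distinct modulo $W_0$. Hence, for infinitely many $\nu$,
$$
\zeta_\nu\in\lambda_\nu\xi+W_0,
$$
with distinct scalars $\lambda_\nu$ and some $\xi=\zeta_{\nu^1}\notin W_0$.

We have $\nu^1|_B\notin H_0|_B+\mathbb R\nu^0|_B$. Otherwise the coefficient of $\nu^0$ would be $1$, giving $\xi\in W_0$. So some form $a$ on the positions $B$ vanishes on $H_0+\mathbb R\nu^0$ and has $a(\nu^1)=1$. Apply Construction I with the tame points $p,p'$ belonging to $\nu^0,\nu^1$, and with $w=\nu^1$. The $v^i$ exist because the projections $Q_{B\setminus\{i\}}$ coincide, and we can choose $v^1$ with $w_1-v_1^1=\xi$. The resulting $\ell$ vanishes on $W_0$.

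For an amplifier, take three terms with distinct normals $\nu,\nu',\nu''$ from this subfamily, sharing the positions $B\setminus\{1\}$. In a linear solution, their first vertices $z,z',z''$ satisfy
$$
\ell(z''-z)=\frac{\lambda_{\nu''}-\lambda_\nu}{\lambda_{\nu'}-\lambda_\nu}\,\ell(z'-z),
$$
and $z'-z=\xi$ is attained. Glue two copies at $z$. Use the two copies of $z'$ as ports and those of $z''$ as $o,o'$. Taking the same interior solution in both copies shows that the gadget is centered. Every infinite set of reals contains triples for which the displayed ratio is arbitrarily large in absolute value.

This completes the proof of Proposition 5. ∎

## 5 The trade-off between width and rate

One amplifier creates one slow direction, which a rank-one correction could repair. We therefore couple many amplifiers along an expander.

**Theorem 6.** *Let $\psi$ be a stencil that is not a coarea stencil, and let $1\le\tau+1\le cn$. There is an instance with at most $n$ terms, unit weights, bounded degree and a strictly complementary solution at which every metric of width at most $\tau$ has*
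$$
\varphi(T)\ge2^{cn/(\tau+1)} .
$$
*If $\psi$ is not polyhedral, the right side can be replaced by any prescribed number.*

*Proof.* *The instance.* Let $\Gamma_0$ be a cubic graph on $k$ vertices with edge expansion at least an absolute constant $h_0>0$. Such graphs exist for all large even $k$ [20]. Let $\Gamma$ join the vertices at distance one or two in $\Gamma_0$, and orient its edges arbitrarily.

For each edge $ij$ of $\Gamma$, introduce vertices $a_{ij},b_{ij}$, an adder on $(i,j,a_{ij},b_{ij})$, and an amplifier of gain $\gamma$ on $(a_{ij},b_{ij})$. Call the marked term of this adder the *mark* of $ij$.

Let $p^*$ collect the tame points of all terms. The gadgets are centered, so the whole system has an interior solution $u^0$. For $f=K^\top p^*+\rho u^0$, the point $p^*$ is a strictly complementary dual solution. Fix $\rho$ as in Lemma 2(ii). The block $(A^\top y)_e$ is the projection of $y_e$ onto $H_e^\perp$. Hence $\ker\Pi$ is the space of linear solutions.

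*A low-rank cut.* Let $T$ have width at most $\tau$. Apply the definition of width to the marks of the edges of $\Gamma_0$, obtaining a set $S$. Restriction to $\mathcal U$ acts term by term, so it does not increase the rank across this cut. By the block inversion formula, neither does inversion. Thus
$$
\operatorname{rank}\,(T_{\mathcal U}^{-1})_{S,\mathcal E\setminus S}\le\tau. \tag{8}
$$

Color an edge of $\Gamma$ red if its mark lies in $S$, and blue otherwise. Let $Z$ be the set of vertices meeting both colors in $\Gamma_0$. Each color has at least $k/2$ edges in $\Gamma_0$, so it meets at least $k/3$ vertices. If $|Z|\le k/6$, the smaller of the purely red and purely blue vertex sets has between $k/6$ and $k/2$ elements. All its boundary edges end in $Z$, so $3|Z|\ge h_0k/6$. In either case $|Z|=\Omega(k)$.

Choose $Z'\subseteq Z$ with pairwise $\Gamma_0$-distances at least three and $|Z'|\ge|Z|/10$. For a suitable $k=\Theta(\tau+1)$ we have $|Z'|>\tau$. For each $v\in Z'$, select a red and a blue edge of $\Gamma_0$ at $v$, and complete them to a triangle of $\Gamma$. These triangles are vertex-disjoint.

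*Two nearby assignments.* Let $w$ be a real function on the vertices of $\Gamma$, supported on $Z'$. Put $x_{ij}=w_i-w_j$ on red edges and $x_{ij}=0$ on blue edges.

By Proposition 5(a), there is a fixed linear rule that extends any port values in $\mathbb R\xi$ to the whole adder. It satisfies the linear condition at all unmarked terms, and also at the marked term when the port equation holds. Define two assignments $y',y''$, both linear in $w$:

- On the amplifier of $ij$, both equal $x_{ij}$ times a fixed linear solution with ports $(\xi,0)$.
- At a vertex $i$ of $\Gamma$, set $y'_i=w_i\xi$ and $y''_i=0$.
- Extend both to the adders on $(i,j,a_{ij},b_{ij})$ by the linear rule.

Then $y'$ violates only blue marks, and $y''$ only red marks. So $g'=A^\top y'$ is supported outside $S$, and $g''=A^\top y''$ is supported in $S$. The assignments agree on all amplifiers, and therefore
$$
\|y'-y''\|\le C\|w\|, \tag{9}
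$$
with $C$ independent of $\gamma$.

For $v\in Z'$, let $\sigma_v(y)$ be the signed sum of the amplifier outputs $m(y_o-y_{o'})$ around its triangle. On a linear solution, the output of $ij$ is $\gamma\ell(y_i-y_j)$, so $\sigma_v$ vanishes. On the other hand, $\sigma_v(y')=\pm\gamma w_v$. The forms $\sigma_v$ have disjoint supports and norm at most $\sqrt6$. Hence
$$
\operatorname{dist}(y',\ker\Pi)^2\ge\gamma^2\|w\|^2/6. \tag{10}
$$

*The condition number.* By (8) and $|Z'|>\tau$, we can choose $w\ne0$ with $(T_{\mathcal U}^{-1}g')|_S=0$. Then $g'$ and $g''$ are orthogonal for $T_{\mathcal U}^{-1}$, and
$$
\langle y',\Pi y'\rangle=\|g'\|^2_{T_{\mathcal U}^{-1}}\le\|g'-g''\|^2_{T_{\mathcal U}^{-1}}\le\lambda_{\max}(\Pi)\,\|y'-y''\|^2 .
$$
The left side is at least $\lambda_{\min>0}(\Pi)\operatorname{dist}(y',\ker\Pi)^2$. Together with (9), (10) and Lemma 2(ii), this gives $\varphi(T)\ge c\gamma^2$.

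Amplifiers with $|\gamma|\ge c2^N$ use $O(kN)$ terms in total, so we may take $N=\Theta(n/(\tau+1))$. For a non-polyhedral stencil, $O(k)$ terms allow arbitrarily large gain. ∎

The exponent has the right order, and the simplest metrics of width $\tau$ attain it.

**Theorem 7.** *Let $\mathcal C$ be a rational polytope. At every strictly complementary solution of an instance with $n$ terms, some metric that is block diagonal by terms, up to a correction of rank at most $\tau$, has $\varphi\le2^{Cn/(\tau+1)}$.*

*Proof.* Fix an integer basis for the direction space of each face of $\mathcal C$. In $H_e^\perp$, use this basis divided by $\omega_e$. Then $A$ is an integer matrix with squared Frobenius norm at most $Cn$.

Let $\lambda_i$ be the nonzero eigenvalues of $A^\top A$, with orthonormal eigenvectors $v_i$. Their product is a positive integer, so
$$
\sum_i|\log\lambda_i|\le2\sum_{\lambda_i>1}\log\lambda_i\le2\sum_i\lambda_i\le2Cn .
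$$
Thus the set $D$ of indices with $|\log\lambda_i|>2Cn/(\tau+1)$ has at most $\tau$ elements. Take
$$
T_{\mathcal U}=I+\sum_{i\in D}(\lambda_i-1)v_iv_i^\top ,
$$
and extend it term by term to a complement of $\mathcal U$. The nonzero eigenvalues of $\Pi$ are $1$ for $i\in D$ and $\lambda_i$ otherwise. Lemma 2(i) gives $\varphi\le e^{4Cn/(\tau+1)}$. ∎

Theorem 6 concerns a metric that is fixed near the solution, as in the analysis of [1]. For forest metrics this restriction can be dropped.

**Corollary 8.** *If $\psi$ is not a coarea stencil, there are instances with at most $n$ terms on which (3) needs $2^{\Omega(n)}$ steps to halve the Euclidean distance to $P^*$. This holds from suitable points arbitrarily near a strictly complementary solution, even if a new forest metric is chosen by an arbitrary rule at every step.*

*Proof.* Use Theorem 6 with $\tau=0$. Bounded degree gives $L(I)=O(1)$, so $\mu(I)\le2^{-\Omega(n)}$.

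For a forest metric, testing the step-size condition on one block gives $t\ge1$. The entries of each $h_e$ sum to zero, so $h_l$ is a flow on the incidence forest with divergence $K_l^\top h_l$. Every entry of $h_l$ is therefore bounded by $\|K_l^\top h_l\|_1$, and $\|h_l\|\le Cn\|K_l^\top h_l\|$. Each step thus decreases $J$ by at least $cn^{-2}\|p^{k+1}-p^k\|^2$. Apply Lemma 3 with $T=I$. ∎

### 5.1 Discussion on complexity

The same gadgets give a barrier for arbitrary algorithms. The reduction uses a finite list of real constants that depends only on $\psi$.

**Theorem 9.** *Let $\psi$ be a stencil that is not a coarea stencil. Let $Mx\le b$ be an integer system, with no zero row or column in $M$, that has a solution in the unit cube. Suppose $(M,b)$ has $s$ nonzero entries, each of absolute value below $2^\beta$. Put $R=s2^\beta$ and let $0<\varepsilon<1$.*

*With $O(s\beta)$ arithmetic operations one can build an instance of (1) with $O(s\beta)$ terms, a common weight, and data bounded by $(R/\varepsilon)^{O(1)}$. Any point with objective error at most $cR^{-3}$ yields, in linear time, a point $x$ of the unit cube with $Mx\le b+\varepsilon\mathbf 1$.*

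*Proof.* Introduce vertices $\mathsf 0,\mathsf 1$ and one vertex per variable. Rewrite each row as an inequality between two nonnegative integer combinations of the variables and $\mathsf 1$. Compute these combinations by doubling and adding, with $O(s\beta)$ additions in total. An empty sum is represented by $\mathsf 0$. Encode $y=y'+y''$ by an adder on $(y,y',y'',\mathsf 0)$. Use comparators for the rows and for $\mathsf 0\le x_j\le\mathsf 1$.

Let $p$ collect the tame points, and define $g$ by $\langle g,u\rangle=\ell(u_{\mathsf 1}-u_{\mathsf 0})$. Give all terms weight $\omega$ and set $f=g+K^\top p$. Up to a constant, the objective is
$$
E(u)=\tfrac12\|u\|^2-\langle g,u\rangle+\omega\sum_e\big(\psi(u_e)-\langle p_e,u_e\rangle\big).
$$
Every summand in the last sum is nonnegative.

A feasible $x$ gives port values of size $O(R)$. Each adder has a linear solution with these ports, which becomes a solution after adding $CR$ times its interior solution with zero ports. Comparators are satisfied by scaling and translation. We obtain a solution $\bar u$ with $\langle g,\bar u\rangle=1$ and $\|\bar u\|^2\le D:=CR^3$. Hence $\min E\le E(\bar u/D)\le-1/(2D)$.

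Suppose $E(u)\le\min E+1/(4D)$. Then
$$
\langle g,u\rangle\ge\frac1{4D},\qquad\|u\|\le2\|g\|,\qquad\sum_e\big(\psi(u_e)-\langle p_e,u_e\rangle\big)\le\frac{\|g\|^2}{2\omega}.
$$
By (4), each $u_e$ is within $O(\omega^{-1/2})$ of $N(p_e)$. The solutions of each of the two fixed gadgets form a polyhedral cone. By Hoffman's bound, $u$ is within $O(\omega^{-1/2})$ of a solution on each gadget separately. Thus the numbers
$$
X_v=\ell(u_v-u_{\mathsf 0})/\langle g,u\rangle
$$
satisfy $X_{\mathsf 0}=0$ and $X_{\mathsf 1}=1$, and satisfy all additions and comparisons up to $\delta=O(D\omega^{-1/2})$.

By induction, a computed combination with coefficient sum $\sigma\ge1$ has error at most $(\sigma-1)\delta\le R\delta$. After clipping the variables to $[0,1]$, every row is violated by at most $O(R\delta)$. Take $\omega=C(DR/\varepsilon)^2$. ∎

## 6 Applications

A polyhedral stencil is classified by the edge directions of $\mathcal C$, as in Section 4.2.

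**Coarea stencils.** These include graph total variation, its directed version $(v_1-v_2)_+$, and the hypergraph total variation $\max_iv_i-\min_iv_i$. Theorem 4 gives local finite termination for each.

**Other polyhedral stencils.** The second difference $|v_1-2v_2+v_3|$ has the edge direction $(1,-2,1)$. The $\ell^\infty$ gradient norm $\max(|v_2-v_1|,|v_3-v_1|)$ has the edge direction $(-2,1,1)$. Both have $\Phi=2^{\Theta(n/(\tau+1))}$ for $\tau+1\le cn$. Including $|v_2-v_3|$ in the last maximum produces a coarea stencil. The vectorial penalty $\|v_1-v_2\|_\infty$ is a coarea stencil for $d\le2$ and lies in the exponential regime for $d\ge3$.

**Non-polyhedral stencils.** Examples are the isotropic stencil $\sqrt{(v_2-v_1)^2+(v_3-v_1)^2}$, the penalty $\|v_1-v_2\|_2$ for $d\ge2$, and the nuclear norm of a discrete two-dimensional Jacobian. On general hypergraphs, no function of $n$ bounds their best local condition number, even for metrics of width a small constant times $n$.

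## 7 Discussion and conclusion

Among discrete total variations on arbitrary hypergraphs, the coarea formula marks the limit of active-set-based reconditioning. Under it, the forests of [1] extend to every stencil and give a local rate independent of size and weights. Without it, knowledge of the solution does not suffice: a polynomial local condition number requires a metric of nearly linear width.

Two limitations remain. First, the hard instances are not regular grids, where $KK^\top$ itself has small separators and the trade-off takes a different form. Second, the unconditional bounds cover fixed metrics of small width and varying forest metrics. They do not cover Krylov or quasi-Newton methods, for which we have only the reduction in Theorem 9.

## References

[1] Z. Ye, T. Möllenhoff, T. Wu, D. Cremers. Optimization of graph total variation via active-set-based combinatorial reconditioning. AISTATS, 2020. arXiv:2002.12236.

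[2] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[3] T. Pock, A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. ICCV, 2011.

[4] S. Becker, J. Fadili. A quasi-Newton proximal splitting method. NIPS, 2012.

[5] T. Möllenhoff, Z. Ye, T. Wu, D. Cremers. Combinatorial preconditioners for proximal algorithms on graphs. AISTATS, 2018. arXiv:1801.05413.

[6] V. Kolmogorov, T. Pock, M. Rolinek. Total variation on a tree. *SIAM J. Imaging Sci.*, 2016. arXiv:1502.07770.

[7] J. Liang, J. Fadili, G. Peyré. Local linear convergence of forward–backward under partial smoothness. NIPS, 2014.

[8] S. Oum, P. Seymour. Approximating clique-width and branch-width. *J. Combin. Theory Ser. B*, 2006.

[9] A. Chambolle, J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *Int. J. Comput. Vis.*, 2009.

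[10] R. Nishihara, S. Jegelka, M. I. Jordan. On the convergence rate of decomposable submodular function minimization. NIPS, 2014. arXiv:1406.6474.

[11] A. Ene, H. L. Nguyen, L. A. Végh. Decomposable submodular function minimization: discrete and continuous. NIPS, 2017. arXiv:1703.01830.

[12] P. Li, O. Milenkovic. Revisiting decomposable submodular function minimization with incidence relations. NeurIPS, 2018. arXiv:1803.03851.

[13] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu. Decomposable submodular function minimization via maximum flow. ICML, 2021. arXiv:2103.03868.

[14] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022. arXiv:2203.00671.

[15] A. Itai. Two-commodity flow. *J. ACM*, 1978.

[16] M. Ding, R. Kyng, P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. ICALP, 2022. arXiv:2201.11587.

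[17] D. Průša, T. Werner. LP relaxation of the Potts labeling problem is as hard as any linear program. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2017.

[18] R. Kyng, P. Zhang. Hardness results for structured linear systems. FOCS, 2017. arXiv:1705.02944.

[19] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

[20] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
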